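# On the Divergence of the Offset in Convex Risk Minimization with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a Gaussian kernel assigns all sufficiently remote points to the class given by the sign of its offset. We ask whether this decision settles down as the regularization parameter $\lambda$ tends to zero, and we show that it does not, already for two noisy concentric classes. In every dimension and for every kernel width, the offset of the support vector machine changes sign infinitely often. Up to logarithmic factors its swings have size $\lambda^{-1/2}$, the largest order possible, and the whole exterior of any ball larger than the support changes class with it. The same happens almost surely on a growing sample with fixed cost parameter. Under constant label noise the results also hold for kernel logistic regression, least squares and the AdaBoost loss function. We determine the maxbias of the offset up to logarithmic factors. For the differentiable losses we also show that unbounded oscillation is generic, without any symmetry.

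**Keywords:** extrapolation, Gaussian kernel, maxbias, offset, outlier, robustness, support vector machine

## 1. Introduction

Classifiers based on convex risk minimization usually have the form $\operatorname{sign}(f+b)$, where the function $f$ is regularized and the offset $b$ is not. The offset is often regarded as a technical detail. For the Gaussian radial basis function (RBF) kernel, however, $f$ vanishes at infinity, so $b$ alone decides how gross outliers are classified.

Christmann and Steinwart (2004) studied the robustness of the pair $(f,b)$ for a fixed regularization parameter $\lambda$. In their experiment with 500 observations, the decision function of the support vector machine (SVM) was close to zero away from the data, and a point added there was fitted with its own label. This suggests that the method has no firm opinion about remote points. It is natural to ask what becomes of this picture when more data are available and less regularization is used. *Does the offset converge, and which class does it eventually choose?*

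An example shows what one would hope for. Suppose that $x$ lists the deviations of a manufactured part from its specification. Parts with small $\|x\|$ mostly pass inspection, and parts with large $\|x\|$ mostly fail. The failing class surrounds the passing one, so a part with unprecedented deviations should be rejected. We prove that, as the sample grows, the SVM switches infinitely often between rejecting all such parts and accepting all of them, with decision values that diverge. Consistency theorems do not exclude this, because the risk depends only on the values of $f+b$ on the support of the data.

Section 2 introduces the methods and discusses earlier work, and Section 3 defines the distributions we consider. Section 4 contains the main result, Theorem 4. Sections 5 and 6 treat contamination and finite samples, and Section 7 concludes. The mathematical tools and all proofs are collected in the Appendix.

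## 2. Convex Risk Minimization with Offset

Let $\mathbb P$ be a distribution on $\mathbb R^d\times\{-1,+1\}$ with compactly supported marginal $\mathbb P_X$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. Fix $\gamma>0$, and let $H$ be the reproducing kernel Hilbert space of $k(x,x')=\exp(-\gamma\|x-x'\|^2)$ on $\mathbb R^d$. We study

$$(f_{\mathbb P,\lambda},b_{\mathbb P,\lambda})\in\arg\min_{f\in H,\ b\in\mathbb R}\ \lambda\|f\|_H^2+\mathbb E_{\mathbb P}\,\ell\big(Y(f(X)+b)\big) \tag{1}$$

and write $F_{\mathbb P,\lambda}=f_{\mathbb P,\lambda}+b_{\mathbb P,\lambda}$. Throughout, $\ell$ is one of the six loss functions considered by Christmann and Steinwart (2004). Table 1 lists them with the minimizers of the conditional risk

$$\mathcal C_x(a)=\eta(x)\ell(a)+(1-\eta(x))\ell(-a),$$

*cf.* Zhang (2004).

| Method | $\ell(s)$ | Minimizer of $\mathcal C_x$ |
|---|---|---|
| SVM | $\max(1-s,0)$ | $\operatorname{sign}(2\eta-1)$ |
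| Kernel logistic regression | $\log(1+e^{-s})$ | $\log(\eta/(1-\eta))$ |
| AdaBoost | $e^{-s}$ | $\frac12\log(\eta/(1-\eta))$ |
| Least squares | $(1-s)^2$ | $2\eta-1$ |
| Modified least squares | $\max(1-s,0)^2$ | $2\eta-1$ |
| Modified Huber | $-4s$ if $s<-1$, else $\max(1-s,0)^2$ | $2\eta-1$ |

Table 1: Loss functions and their optimal decision values.

These losses are convex and satisfy

$$\ell(0)\le1,\qquad \ell'(0)<0,\qquad |\ell'|\le4+\ell,\qquad \ell(a)+\ell(-a)\ge|a|. \tag{2}$$

If both labels have positive probability, then (1) has a solution and its first component is unique. If $1/K\le\eta\le1-1/K$, comparison with $(f,b)=(0,0)$ gives

$$\|f_{\mathbb P,\lambda}\|_H\le\lambda^{-1/2},\qquad \mathbb E|F_{\mathbb P,\lambda}(X)|\le K,\qquad |b_{\mathbb P,\lambda}|\le K+\lambda^{-1/2}. \tag{3}$$

Bounds of this kind are the standard way of handling the offset in error analysis, see Chen et al. (2004). Later refinements of robustness theory, such as Köhler and Christmann (2021), concern stability at positive $\lambda$ and omit the offset. Mendes Júnior et al. (2022) observe that the sign of $b$ determines which class occupies a bounded region, and they modify the SVM to enforce a sign. Hein et al. (2019) show that RBF networks without offset have low confidence far from the data.

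For a fixed sample, extreme parameter values are studied by Keerthi and Lin (2003) and by Lippert and Rifkin (2006), who obtain polynomial limits as $\gamma\to0$. Carmichael and Marron (2017) describe a degeneration of the offset of the linear SVM under strong regularization. Steinwart et al. (2006) show that no element of $H$ equals a nonzero constant on an open set, a fact which underlies Theorem 7.

Our proofs also borrow from approximation theory. For best polynomial approximation of non-analytic functions, growth outside the interval and the distribution of sign changes of the error are classical topics, see Blatt and Saff (1986) and Kroó and Peherstorfer (1987). These results do not concern (1), whose solutions are bounded at infinity. We know of no earlier proof that the offset of a Gaussian kernel classifier oscillates for a fixed distribution.

## 3. Concentric Distributions and Maxbias

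Fix $R>0$, and let $\mathbb B$ be the closed ball of radius $R$ about the origin.

**Definition 1 (Concentric distribution)** *For $K>2$, let $\mathcal P_K$ be the set of distributions with the following properties.*

*(i) $\mathbb P_X$ has a density which vanishes outside $\mathbb B$ and lies in $[1/K,K]$ on $\mathbb B$. Moreover $1/K\le\eta\le1-1/K$. The density and $\eta$ depend only on $\|x\|$.*

*(ii) There are $r\in[R/K,R-R/K]$ and $-a_-,a_+\in[1/K,K]$ such that the function $F^*$, equal to $a_-$ for $\|x\|<r$ and to $a_+$ otherwise, satisfies*

$$\mathcal C_x(F^*(x)+a)-\mathcal C_x(F^*(x))\ge w(\|x\|)\min(|a|,a^2),\qquad x\in\mathbb B,\ a\in\mathbb R. \tag{4}$$

*Here $w:[0,R]\to[0,\infty)$ is a function for which $\{w<s\}$ has Lebesgue measure at most $Ks$ for all $s>0$.*

*A distribution is called concentric if it belongs to some $\mathcal P_K$.*

**Remark 2** *For the SVM one can take $a_\pm=\pm1$ and $w=\min(|2\eta-1|,\eta,1-\eta)$. Hence every smooth radial $\eta$ with values in $(0,1)$ is allowed which equals $1/2$ at exactly one radius $r\in(0,R)$ and has positive slope there. For all six losses, (ii) holds if $\eta$ equals a constant in $(0,1/2)$ for $\|x\|<r$ and a constant in $(1/2,1)$ otherwise. The noise may be arbitrarily small.*

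**Definition 3 (Maxbias of the offset)** *For $0<\varepsilon<1/2$, let $N_\varepsilon(\mathbb P)$ be the set of all mixtures $(1-\varepsilon)\mathbb P+\varepsilon\tilde{\mathbb P}$, where $\tilde{\mathbb P}$ is arbitrary. We put*

$$\operatorname{maxbias}(\varepsilon;b,\mathbb P)=\sup_{Q\in N_\varepsilon(\mathbb P)}|b_{Q,\lambda}-b_{\mathbb P,\lambda}|.$$

## 4. Oscillation of the Offset

Our main result holds for all $d\ge1$, all $\gamma>0$ and all losses of Table 1.

**Theorem 4** *Let $\mathbb P$ be concentric. Then (1) has a unique solution for all small $\lambda$. There are a constant $A$ and a decreasing sequence $(\lambda_j)_{j\ge j_0}$ with*

$$\log\frac1{\lambda_j}\sim\frac{\pi}{\arccos(r/R)}\,j\log j \tag{5}$$

*such that*

$$(-1)^{j-1}b_{\mathbb P,\lambda_j}\ge\lambda_j^{-1/2}\big(\log(1/\lambda_j)\big)^{-A} \tag{6}$$

*and, for every $R'>R$,*

$$\inf_{\|x\|\ge R'}(-1)^{j-1}F_{\mathbb P,\lambda_j}(x)\to\infty. \tag{7}$$

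The mechanism is as follows. On the outer class the decision function oscillates around $a_+$, and the number of crossings grows as $\lambda$ decreases. New crossings can only enter through the edge of the support. When one enters, its direction determines the sign of the decision function on the whole exterior. Consecutive crossings have opposite directions.

**Remark 5** *For large even $j$, all points with $\|x\|\ge R'$ are assigned to the inner class. By (6), the bound on the offset in (3) is attained up to a logarithmic factor, with both signs, by a single distribution. By (5), the number of sign changes of the offset on $[\lambda,1]$ is at least*

$$\Big(\frac{\arccos(r/R)}{\pi}+o(1)\Big)\frac{\log(1/\lambda)}{\log\log(1/\lambda)}.$$

**Remark 6** *The kernel matters. For $e^{-\gamma|x-x'|}$ on $[-R,R]$, the positive measure $\zeta=\Delta_{-R}+\Delta_R+\gamma\,dx'$, where $\Delta$ denotes a Dirac measure, satisfies $\int e^{-\gamma|x-x'|}d\zeta(x')=2$. The function $f$ is a superposition of kernel sections with total weight zero, so $\int f\,d\zeta=0$. For this kernel the offset is therefore an average of the decision values on $[-R,R]$.*

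For the differentiable losses, a much softer argument shows that oscillation is typical without any symmetry. It gives neither explicit distributions nor rates.

**Theorem 7** *Let $\ell$ be one of the five differentiable losses, and let the support $S$ of $\mathbb P_X$ be compact with non-empty interior. Equip the set of continuous functions $\eta:S\to(0,1)$ with the supremum norm. For all $\eta$ in a dense $G_\delta$ subset and every choice of solutions of (1),*

$$\limsup_{\lambda\to0}b_{\mathbb P,\lambda}=+\infty,\qquad \liminf_{\lambda\to0}b_{\mathbb P,\lambda}=-\infty.$$

## 5. Bounds on the Maxbias

Theorem 4 concerns a particular sequence of regularization parameters. The next result shows that for *every* small $\lambda$ both extremes can be reached by a vanishing amount of contamination. The contaminating points lie next to the optimal decision boundary, well inside the data.

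**Theorem 8** *Let $\mathbb P\in\mathcal P_K$ and $R'>R$. There are $A,\lambda_0>0$ such that the following holds whenever $\lambda\le\lambda_0$ and*

$$A\,\frac{\log\log(1/\lambda)}{\sqrt{\log(1/\lambda)}}\le\varepsilon<\frac12 .$$

*There are $Q_+,Q_-\in N_\varepsilon(\mathbb P)$, obtained by adding mass with label $-1$ in a shell adjacent to $\{\|x\|=r\}$, such that*

$$\pm b_{Q_\pm,\lambda}\ge\lambda^{-1/2}\big(\log(1/\lambda)\big)^{-A}\qquad\text{and}\qquad \pm F_{Q_\pm,\lambda}(x)>0\ \text{ for all }\|x\|\ge R'.$$

*Moreover,*

$$\lambda^{-1/2}\big(\log(1/\lambda)\big)^{-A}\le\operatorname{maxbias}(\varepsilon;b,\mathbb P)\le3K+2\lambda^{-1/2}.$$

## 6. Results for Growing Samples

Consider an infinite sequence of independent observations from $\mathbb P$. Let $(\hat f_n,\hat b_n)$ be any solution of (1) for the empirical distribution of the first $n$ observations and $\lambda(n)=c_0n^{-\alpha}$, where $c_0,\alpha>0$. The case $\alpha=1$ corresponds to keeping the usual cost parameter $1/(2n\lambda)$ of the SVM fixed.

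**Theorem 9** *Let $\mathbb P$ be concentric. There are a constant $A$ and deterministic sample sizes $n_j\to\infty$ such that, almost surely,*

$$(-1)^{j-1}\hat b_{n_j}\ge n_j^{\alpha/2}(\log n_j)^{-A}$$

*for all large $j$, and*

$$\inf_{\|x\|\ge R'}(-1)^{j-1}\big(\hat f_{n_j}(x)+\hat b_{n_j}\big)\to\infty\qquad\text{for every }R'>R.$$

**Remark 10** *For the SVM with $\alpha=1$, the theorem remains true if one arbitrary observation is added to each sample. Hence, for large even $j$, an added point $(x,+1)$ with $\|x\|\ge R'$ is misclassified by the refitted SVM wherever it is placed. Thus neither of the two experimental observations mentioned in Section 1 holds for these distributions in large samples.*

## 7. Concluding Remarks

With a Gaussian kernel, a large decision value at a remote point need not reflect any stable feature of the distribution. For concentric classes its sign is reversed by changing $\lambda$, by collecting more data, or by slightly moving the class boundary. If the treatment of outliers matters, it should be specified separately.

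The results are asymptotic, and by (5) the reversals we find are far apart. We have no upper bound on their number. For the SVM loss our proof needs rotational symmetry and bounded support, so it does not cover the normally distributed design of Christmann and Steinwart (2004).

## Appendix A. Mathematical Background

We use the following classical inequalities, see Borwein and Erdélyi (1995). Let $T>0$.

- The monic Chebyshev polynomial of degree $m\ge1$ on $[0,T]$ has supremum norm $2(T/4)^m$, the least possible for a monic polynomial. Its zeros lie in $[0,T]$ and have mean $T/2$.
- A polynomial of degree at most $M$ which is bounded by $1$ on $[-1,1]$ is bounded by $(s+\sqrt{s^2-1})^M$ at $s>1$.
- A polynomial of degree at most $M$ which is bounded by $1$ on a ball of radius $R$ has gradient bounded by $M^2/R$ there. This is Markov's inequality, see Kellogg (1928) for $d>1$.
- If $|h^{(i)}|\ge a$ on an interval, $i\in\{1,2\}$, then the subset where $|h|\le\varepsilon$ has measure $O((\varepsilon/a)^{1/i})$.

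**Theorem 11 (Erdős and Turán, 1940)** *Let $q$ be monic of degree $m$ with all zeros in $[0,T]$, and let $|q|\le L(T/4)^m$ on $[0,T]$. Then, uniformly in $s\in[0,T]$, the number of zeros in $(s,T]$ is $\frac{2m}\pi\arccos\sqrt{s/T}+O(\sqrt{m\log L})$, with an absolute implied constant.*

The limit distribution here is the arcsine law on $[0,T]$. For $t>T$, the integral of $s\mapsto\log(t-s)$ with respect to this law is $\log(TG(t)/4)$, where

$$G(t)=\big(\sqrt{t/T}+\sqrt{t/T-1}\big)^2 .$$

The elements of $H$ are real analytic and vanish at infinity. Their restrictions are dense in $C(S)$ for compact $S$, see Steinwart (2001). By the reproducing property, their directional derivatives of order $M$ are bounded by $\|f\|_H((2\gamma)^M(2M-1)!!)^{1/2}$. Hence the Taylor polynomial $\Pi$ of $f+b$ at $0$ of degree $M-1$ satisfies

$$|f(x)+b-\Pi(x)|\le\|f\|_H\,(2\sqrt\gamma\,\|x\|)^M/\sqrt{M!}. \tag{8}$$

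Put $\nu=d/2$ and $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$. For $t=\gamma\|x\|^2$, the average of $k(x,x')$ over the sphere $\gamma\|x'\|^2=s$ is

$$e^{-s-t}\sum_{j\ge0}\frac{(st)^j}{j!\,(\nu)_j}. \tag{9}$$

**Lemma 12** *Let $\lambda_i\to\lambda>0$ and $\mathbb P_i\to\mathbb P$ in total variation, where $\mathbb P$ gives positive probability to both labels. Then $f_{\mathbb P_i,\lambda_i}\to f_{\mathbb P,\lambda}$ in $H$. The offsets are bounded, and each of their limit points is an optimal offset for $(\mathbb P,\lambda)$.*

PROOF OF LEMMA 12. Comparison with $(0,0)$ shows that the solutions are bounded in $H\times\mathbb R$. The objective functions converge uniformly on bounded sets, so the solutions form a minimizing sequence for the limit problem. Its objective at $(f,b)$ exceeds the minimum by at least $\lambda\|f-f_{\mathbb P,\lambda}\|_H^2$. Both assertions follow. ■

## Appendix B. Proofs of the Theorems

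Fix $d,\gamma,R,K$ and $\ell$. Radial functions are written as functions of $t=\gamma\|x\|^2$. We put $T=\gamma R^2$ and $t_0=\gamma r^2$, and write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$. Zeros are counted with multiplicity, and $c,C$ denote positive constants.

We work with sequences along which an integer $m$ tends to infinity, and suppress their index. We write $a\preceq a'$ if eventually $a\le m^Ca'$ for some $C$, and $a\approx a'$ if $a\preceq a'\preceq a$. It suffices to prove such bounds along a subsequence of every sequence. Uniformity of $C$ then follows by contradiction, and the same applies to limits and to statements that hold eventually.

For a finite signed measure $\mu$ on $[0,T]$, with total variation norm $\|\mu\|_{\mathcal M}$, define

$$M_j=\int s^je^{-s}d\mu(s),\qquad B_j=\frac{M_j}{(\nu)_j},\qquad \pi_j(t)=\frac{e^{-t}t^j}{j!},\qquad f_\mu=\sum_{j\ge0}B_j\pi_j. \tag{10}$$

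By (9), $f_\mu$ is the integral of $k(\cdot,x')$ against the rotation invariant measure with image $\mu$. It is an entire function of $t$. With $\omega_j=(\nu)_j/j!\asymp(j+1)^{\nu-1}$ we have

$$\mu([0,T])=\sum_j\omega_jB_j,\qquad \|f_\mu\|_H^2=\sum_j\omega_jB_j^2,\qquad \sum_{j<m}\omega_j=\frac{m\omega_m}\nu. \tag{11}$$

The first lemma is the core of the argument. If $f_\mu'$ has almost as many zeros as $\mu$ has sign changes, then $f_\mu$ is asymptotically described by a few parameters. Its proof is a factorization of Wiener–Hopf type.

**Lemma 13** *Let $\kappa\in\{1,2,3\}$. Consider a sequence of measures $\mu\ne0$ of total mass zero and of monic polynomials $p,q$ of degrees $m\to\infty$ and $m-\kappa$, with all zeros in $[0,T]$. Assume that $p\,d\mu\ge0$ and that $h=e^tf_\mu'/q$ is entire. Put $\beta=\max_j|B_j|$ and $\tilde B_j=B_j-B_0\mathbf 1_{\{j<m\}}$.*

*Then there are $u,v\in[0,T]$ and a real Laurent polynomial*

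$$W(z)=W_0+W_1z^{-1}+\dots+W_{\kappa-1}z^{1-\kappa}\not\equiv0,\qquad W_0\ge0,$$

*such that the following holds along a subsequence, where $\Psi(z)=e^{uz-v/z}W(z)=\sum_{i\in\mathbb Z}\psi_iz^i$.*

*(a) $\tilde B_{m+i}/\beta\to\psi_i$ for each $i$. Moreover $|\tilde B_{m+i}|\le C\beta10^{-i}$ for $i\ge0$, and $|\tilde B_{m-i}|\le C_\delta\beta\delta^i$ for $0<i\le m$ and each $\delta>0$.*

*(b) $-mf_\mu(0)/\beta\to\nu\Psi(1)$.*

*(c) $(m-\kappa)!\,h(mz)/\beta\to z^{\kappa-1}(1-z)e^{uz}W(z)$ uniformly on the complex disc $|z|\le1/2$.*

*(d) $\beta\preceq\|f_\mu\|_H$ and $\int pe^{-s}d\mu\preceq\beta\,m!\preceq(T/4)^m\|\mu\|_{\mathcal M}$.*

PROOF OF LEMMA 13. By scaling we may assume $\beta=1$. Let $e_l(p)$ and $e_l(q)$ be the elementary symmetric functions of the zeros. We may assume that the means of the zeros of $p$ and $q$ converge to $u$ and $v$. Then $e_l(p)/m^l\to u^l/l!$ and $e_l(q)/m^l\to v^l/l!$ for fixed $l$.

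We first use the zeros of $f_\mu'$. We have $e^tf_\mu'=\sum_jD_jt^j/j!$ with $D_j=B_{j+1}-B_j$. Put $m'=m-\kappa$, write $h=\sum_{j\ge m'}E_jt^{j-m'}/j!$, and set $E_j=0$ for $j<m'$. The coefficient of $t^{-m'-l}$ in the expansion of $1/q$ at infinity is at most $\binom{m'+l-1}{l}T^l$. Therefore

$$|E_j|\le\sum_{l\ge0}\frac{T^l}{l!}|D_{j+l}|\le2e^T.$$

Multiplying $h$ by $q$ gives, for all $j\ge0$,

$$D_j=\sum_{l\ge0}(-1)^le_l(q)\frac{j!}{(j+l)!}E_{j+l}. \tag{12}$$

Only terms with $j+l\ge m'$ occur. Since $e_l(q)\le\binom{m'}lT^l$, their coefficients are bounded by $T^l/l!$. Thus $|D_j|\le2e^T\sum_{l\ge m'-j}T^l/l!$ for $j\le m'$. Summation gives the second bound in (a).

Next we use the sign of $\mu$. The numbers $\rho_i=\int s^ie^{-s}p\,d\mu$, $i\ge0$, satisfy $0\le\rho_i\le T^i\rho_0$ and

$$\frac{\rho_i}{(\nu)_{m+i}}=\sum_{l=0}^m(-1)^le_l(p)\frac{(\nu)_{m+i-l}}{(\nu)_{m+i}}B_{m+i-l}. \tag{13}$$

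Because $\nu\ge1/2$, we have $(\nu)_j/(\nu)_{j-l}\ge2^{-l}j!/(j-l)!$. The coefficients in (13) are therefore bounded by $(2T)^l/l!$, and $\rho_0\le e^{2T}(\nu)_m$. For complex $|z|>T$,

$$p(z)\sum_{j\ge0}M_jz^{-j-1}=\sum_{j+l<m}(-1)^le_l(p)M_jz^{m-1-j-l}+\sum_{i\ge0}\rho_iz^{-i-1}. \tag{14}$$

On $|z|=m/10$ we have $|p(z)|\ge c|z|^m$ and $\sum_le_l(p)|z|^{-l}\le e^{10T}$. For $j<m$, the inequality $m!/j!\ge(m/e)^{m-j}$ gives

$$|M_j||z|^{m-j}\le(\nu)_m(2e/10)^{m-j}.$$

Hence $|\sum_jM_jz^{-j-1}|\le C(\nu)_m|z|^{-m-1}$ on this circle. Cauchy's estimate yields $|M_{m+i}|\le C(\nu)_m(m/10)^i$, which implies the first bound in (a).

Since $\mu$ has mass zero, (11) gives

$$-\frac{mB_0}\nu=\sum_{i\ge-m}\frac{\omega_{m+i}}{\omega_m}\tilde B_{m+i}. \tag{15}$$

The ratios tend to $1$ and are bounded by $C(1+|i|)^{|\nu-1|}$. Thus $B_0=O(1/m)$, and $\max_j|B_j|$ is attained at bounded distance from $m$. Along a subsequence, $B_{m+i}$ and $\tilde B_{m+i}$ converge to a common limit $\psi_i$, where $0\ne(\psi_i)\in\ell_1(\mathbb Z)$. Define $\Psi(z)=\sum_i\psi_iz^i$ on the unit circle. Since $f_\mu(0)=B_0$, (15) proves (b).

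We now identify $\Psi$ by dominated convergence. The left side of (13) is nonnegative for $i=0$ and tends to zero for $i\ge1$. So $e^{-uz}\Psi$ has no positive powers and a nonnegative constant term. The same is then true of

$$W:=e^{v/z-uz}\Psi.$$

We may also assume that $E_{m+i}\to\chi_i$ for each $i$. Then (12) becomes $\psi_{i+1}-\psi_i=\sum_l(-v)^l\chi_{i+l}/l!$. Inverting this convolution gives

$$\sum_i\chi_iz^i=(z^{-1}-1)e^{v/z}\Psi(z).$$

Since $\chi_i=0$ for $i<-\kappa$, the coefficients of $e^{v/z}\Psi$ with index at most $-\kappa$ are all equal. Being summable, they vanish. Hence $W$ has no powers below $1-\kappa$, and it has the asserted form. This completes (a). Part (c) follows by dominated convergence in

$$m'!\,h(mz)=\sum_{i\ge0}E_{m'+i}\frac{m^i\,m'!}{(m'+i)!}z^i.$$

The first claim of (d) follows from (11) and the location of the maximum. The second is the bound on $\rho_0$. For the third, let $U_j$ be the monic Chebyshev polynomials on $[0,T]$. As in (13), $\int U_{m+i}e^{-s}d\mu/(\nu)_{m+i}$ converges to the $i$-th coefficient of $e^{-Tz/2}\Psi$. This is nonzero for some $i\in\mathbb Z$, and $\|U_{m+i}\|_\infty=2(T/4)^{m+i}$. ■

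For the next three lemmas, consider a sequence of parameters $\lambda\to0$, distributions $\mathbb P\in\mathcal P_K$ and solutions $F=f+b$ of (1). By uniqueness, $f$ is radial.

We may assume that $r$ and $a_\pm$ converge. The limiting step function can be approximated in $L_1(\mathbb B)$ by elements of $H$ that are uniformly bounded on $\mathbb B$. Comparison with these shows that $\mathbb E[\mathcal C_X(F)-\mathcal C_X(F^*)]\to0$. By (4), $F-F^*\to0$ in measure.

In particular, $F$ is eventually non-constant, so its level sets are null sets. Hence $\xi(x)=-\mathcal C_x'(F(x))$ exists almost everywhere, also for the SVM. Differentiating (1) under the integral gives

$$2\lambda f=\mathbb E\,\xi(X)k(\cdot,X),\qquad \mathbb E\,\xi(X)=0.$$

Thus $f=f_\mu$, where $\mu$ is the image of $\xi\,d\mathbb P_X/(2\lambda)$ on $[0,T]$ and has mass zero. By (2), (4) and convexity,

$$\lambda\|\mu\|_{\mathcal M}\le3,\qquad \xi\cdot\operatorname{sign}(F^*-F)\ge w\min(1,|F^*-F|). \tag{16}$$

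Let $\tau_1<\dots<\tau_m$ be the points of $(0,T)$ where $F^*-F$ changes sign, possibly including $t_0$. Let $\sigma$ be the sign of $F^*-F$ immediately to the left of $T$. With $p(t)=\prod_i(t-\tau_i)$ we have $\sigma p\,d\mu\ge0$. Lemma 13 will always be applied to $\sigma\mu$, and $B_j$, $\beta$, $h$ and $\rho_0$ refer to this measure.

**Lemma 14** *We have $m\to\infty$, $\|F\|_\infty\preceq1$ and*

$$\beta\approx\lambda^{-1/2}\approx m!\,(4/T)^m. \tag{17}$$

*Uniformly in $s\in[0,T]$,*

$$\#\{i:\tau_i>s\}=\frac{2m}\pi\arccos\sqrt{s/T}+O(\sqrt{m\log m}). \tag{18}$$

PROOF OF LEMMA 14. Suppose that $m$ stays bounded. Then (14) on $|z|=2T$ gives $|M_j|\le C\beta(2T)^j$. Along a subsequence, $(B_j/\beta)_j$ converges uniformly to a nonzero sequence tending to zero. So $f/\beta$ converges on $[0,T]$ to a non-constant entire function.

If $\beta\to\infty$, this contradicts the fact that $F/\beta=f/\beta+b/\beta$ tends to zero in measure. If $\beta$ stays bounded, a subsequence of $F$ has a continuous limit, which cannot be the step function. Hence $m\to\infty$.

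Lemma 13(c) with $\kappa=1$ now gives the following statement for all small $\lambda$, since in that case $W=W_0>0$.

(∗) *$F'$ has at most $m-1$ zeros in $[0,T]$. If it has exactly $m-1$, then $\sigma F'>0$ immediately to the right of the last one.*

At least $m-3$ of the intervals $[\tau_i,\tau_{i+1}]$ do not contain $t_0$. Choose $m-3$ of them. By Rolle's theorem each has a zero of $F'$ in its interior. Let $q$ be the monic polynomial with these zeros.

For a given $t$, pair each zero $s$ of $q$ with the left endpoint of its interval if $s\le t$, and with the right endpoint otherwise. This pairing is injective, so

$$|p(t)|\ge|q(t)|\min_i|t-\tau_i|^3. \tag{19}$$

Apply Lemma 13 with $\kappa=3$, and put $\Lambda=\beta/(m-3)!$. The limit in (c) vanishes at $0$ to some order $i\in\{0,1,2\}$. Therefore $|h|\le C\Lambda$ and $|h^{(i)}|\ge c\Lambda m^{-2}$ on $[0,T]$. Since $F$ takes values near both $a_-$ and $a_+$,

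$$c\le\|F'\|_\infty\le C\Lambda\|q\|_\infty. \tag{20}$$

By Markov's inequality, $|q|\ge\|q\|_\infty/2$ on a subinterval of length $cm^{-2}$. Remove from it the points within distance $m^{-4}$ of $0$ or of a zero of $p$, the points where $w<m^{-3}$, and the points where $|h|<\Lambda m^{-8}$. This removes a set of measure $O(m^{-3})$. On the remainder, $|F'|\ge cm^{-8}$ by (20).

By (∗), $F$ has at most $m$ intervals of monotonicity. Removing also the points where $|F-F^*|<m^{-12}$ therefore costs another $O(m^{-3})$. Integrate over the remaining set, using (16), (19) and the fact that $\gamma\|X\|^2$ has density at least $ct^{\nu-1}$. We obtain $\|q\|_\infty\preceq\lambda\rho_0$. Together with Lemma 13(d) this gives

$$(T/4)^m\preceq\|q\|_\infty\preceq\lambda\rho_0\preceq\lambda\beta\,m!\preceq(T/4)^m.$$

Now (20) yields $m!(4/T)^m\preceq\beta$, and hence $1\preceq\lambda\beta^2$. Conversely, $\lambda\beta^2\preceq\lambda\|f\|_H^2\le1$. This proves (17). Then (20) gives $\|F'\|_\infty\preceq1$ and thus $\|F\|_\infty\preceq1$. Finally, Theorem 11 applied to $q$ gives (18) by interlacing. ■

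Let $J$ denote the number of zeros of $F-a_+$ in $[t_0,T]$.

**Lemma 15** *For all small $\lambda$, uniformly over $\mathcal P_K$, the solution of (1) is unique and $F(t_0)<a_+$. The zeros of $F-a_+$ in $[t_0,T]$ are the points $\tau_i>t_0$ and possibly $T$, and all of them are simple. If $F(T)=a_+$, then $\sigma=(-1)^{J-1}$.*

PROOF OF LEMMA 15. By (18), $\tau_1<t_0<\tau_m$. The sign of $F'$ is $(-1)^m\sigma$ immediately to the left of $\tau_1$, and it is $-\sigma$ immediately to the right of $\tau_m$. The number of zeros of $F'$ in $[\tau_1,\tau_m]$ thus has the parity of $m-1$. By (∗) it is smaller than $m-1$, and hence at most $m-3$.

If $t_0$ were not one of the $\tau_i$, Rolle's theorem would give $m-2$ such zeros. So $t_0=\tau_i$ for some $i$, and the $m-3$ zeros given by Rolle's theorem are the only ones. In particular, $F$ increases strictly from $a_-$ to $a_+$ on $[\tau_{i-1},\tau_{i+1}]$. Moreover, $\tau_{i+1},\dots,\tau_m$ are the only zeros of $F-a_+$ in $[t_0,\tau_m]$, and they are simple.

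Suppose that $t'\in(\tau_m,T]$ is a multiple zero of $F-a_+$. Then $F'$ has a zero in $(\tau_m,t')$ and one at $t'$, so it has at least $m-1$ zeros. By (∗), $t'$ is exactly a double zero of $F-a_+$, and $\sigma F'>0$ immediately to its right. But then $\sigma(a_+-F)<0$ on both sides of $t'$, contrary to the definition of $\sigma$. A simple zero in $(\tau_m,T)$ would be a further sign change. This proves the description of the zeros. The formula for $\sigma$ follows because $F(t_0)<a_+$.

Finally, suppose that $b<b'$ are both optimal offsets. Then $\mathcal C_x$ is affine on $[f(x)+b,f(x)+b']$ for almost all $x$. The solution $f+(b+b')/2$ crosses $a_+$ in $(t_0,T)$. So for an open set of $x$ this interval contains $F^*(x)$ in its interior, contradicting (4). ■

**Lemma 16** *Suppose that $F(T)=a_+$ along the sequence. Then $\sigma b\approx\lambda^{-1/2}$. For each $T'>T$, uniformly in $t\ge T'$,*

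$$\sigma F(t)\ge\min\big\{G(t)^{(1-o(1))m},\ \lambda^{-1/2+o(1)}\big\}. \tag{21}$$

PROOF OF LEMMA 16. Now $F'$ has an additional zero in $(\tau_m,T)$. We include it in $q$ and apply Lemma 13 with $\kappa=2$. By (c),

$$g(z):=(m-2)!\,h(mz)/\beta\to(1-z)e^{uz}(W_0z+W_1).$$

Since $\sigma F'(T)>0$ and $q(T)>0$, we have $g(T/m)>0$, and hence $W_1\ge0$. Also $W_0\ge0$ and $W\not\equiv0$. Therefore $\Psi>0$ on $(0,\infty)$. By (b),

$$\sigma(b-F(0))=-B_0\sim\nu\Psi(1)\beta/m, \tag{22}$$

and Lemma 14 gives $\sigma b\approx\lambda^{-1/2}$.

For (21) we distinguish three ranges of $t$. There is $\delta\in(0,1/2)$ such that, on $[0,\delta]$, eventually $g\ge c$ if $W_1>0$, and $g'\ge c$ if $W_1=0$. In either case $g(z)\ge c(z-T/m)$ on $[T/m,\delta]$. So $\sigma F$ increases on $[T,\delta m]$.

Fix $T''\in(T,T')$. By (18) and interlacing, $(m-2)^{-1}\log q(t)-\log(TG(t)/4)\to0$ uniformly for $t\ge T''$. Using (17), we obtain

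$$\sigma F'(t)=e^{-t}q(t)h(t)\ge e^{-t-o(m)}G(t)^{m-2}\ge G(t)^{(1-o(1))m}$$

on $[T'',\delta m]$, because $t/\log G(t)=o(m)$ uniformly there. As $\log G$ is Lipschitz on $[T'',\infty)$, integration over $[t-1/m,t]$ proves (21) for $T'\le t\le\delta m$.

For larger $t$ we use

$$\sigma(F(t)-F(0))=\sum_j\tilde B_j\pi_j(t)-B_0\sum_{j\ge m}\pi_j(t), \tag{23}$$

where $-B_0>0$. Let $t=mz$ with $z\in[\delta,5]$. Then $\pi_{m+i}(t)/\pi_m(t)$ is at most $z^i$ and converges to $z^i$. By Lemma 13(a), the first sum in (23) equals $\beta\pi_m(t)(\Psi(z)+o(1))$ uniformly, and this is at least $\beta e^{-Cm}$.

For $t\ge5m$, the absolute value of the first sum is at most

$$C\beta\sum_j2^{m-j}\pi_j(t)=C\beta2^me^{-t/2}\le C\beta e^{-m}.$$

The second term contributes at least $c\beta/m$ by (22). Since $\beta e^{-Cm}=\lambda^{-1/2+o(1)}$ and $|F(0)|\preceq1$, this proves (21) in the last two ranges. ■

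PROOF OF THEOREM 4. Uniqueness was shown in Lemma 15. By (17), (18) and Lemma 15,

$$m\sim\frac{\log(1/\lambda)}{2\log\log(1/\lambda)},\qquad J=\frac{2m}\pi\arccos\frac rR+O(\sqrt{m\log m}). \tag{24}$$

Consider a continuous path of pairs $(\lambda,\mathbb P)$ with $\lambda$ small, $\mathbb P\in\mathcal P_K$, $r$ continuous and $a_\pm$ fixed. By Lemma 12 and (11), the entire function $F$ varies continuously, uniformly on compact sets. The zeros counted by $J$ are simple and differ from $t_0$. Hence $J$ is locally constant where $F(T)\ne a_+$. Near a point with $F(T)=a_+$ and $J=j$, it takes only the values $j-1$ and $j$. Considering a boundary point of the closed set $\{J\ge j\}$, we conclude:

(∗∗) *If $J$ takes a value less than $j$ and a value at least $j$ on the path, then at some point $F(T)=a_+$ and $J=j$.*

Now keep $\mathbb P$ fixed and choose $\lambda_0$ small. By (24), $J\to\infty$ as $\lambda\to0$. For large $j$, let $\lambda_j$ be the largest $\lambda\le\lambda_0$ with $J\ge j$. It is such a boundary point. Since $J$ is locally bounded, $\lambda_j$ decreases to zero. At $\lambda_j$ we have $\sigma=(-1)^{j-1}$ by Lemma 15. Thus (24) gives (5), and Lemma 16 gives (6) and (7). ■

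PROOF OF THEOREM 7. By Table 1, the unique minimizer of $\mathcal C_x$ is $\varphi(\eta(x))$, where $\varphi$ is a homeomorphism from $(0,1)$ onto an open interval. For $N\in\mathbb N$, let $\mathcal U_N$ be the set of $\eta$ for which, for some $\lambda<1/N$, all optimal offsets exceed $N$. It is open by Lemma 12.

To see that it is dense, fix $\eta$ and choose $f^*\in H$ such that $f^*+N+1$ is uniformly close to $\varphi\circ\eta$ on $S$. Then $\eta'=\varphi^{-1}(f^*+N+1)$ is close to $\eta$. For $\eta'$, the pair $(f^*,N+1)$ minimizes the unregularized risk. Hence the solutions of (1) satisfy $\|f\|_H\le\|f^*\|_H$, their offsets are bounded, and their risks tend to the minimum as $\lambda\to0$.

Every weak limit point $(f,b)$ therefore satisfies $f+b=f^*+N+1$ on $S$. By analyticity this holds on $\mathbb R^d$, and letting $\|x\|\to\infty$ gives $b=N+1$. Thus $\eta'\in\mathcal U_N$. The same argument applies to offsets below $-N$, and Baire's theorem completes the proof. ■

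PROOF OF THEOREM 8. For $Q\in N_\varepsilon(\mathbb P)$, the argument for (3) gives $|b_{Q,\lambda}|\le2K+\lambda^{-1/2}$. This proves the upper bound.

Choose $x_0$ with $\|x_0\|<r$ and $w(\|x_0\|)>0$, and put $\eta_0=\eta(x_0)$. Since $\mathcal C_x'(0)=(2\eta(x)-1)\ell'(0)$, condition (4) implies $\eta_0<1/2<\eta(x)$ for almost all $x$ with $r\le\|x\|\le R$. For $r\le s\le(r+R)/2$, add to $\mathbb P$ the mass

$$(\eta(x)/\eta_0-1)\,\mathbf 1_{\{r\le\|x\|<s\}}\,d\mathbb P_X(x)$$

with label $-1$, and normalize. The resulting distribution $Q_s$ has conditional probability $\eta_0$ on the shell. So the $Q_s$ form a continuous path in a fixed class $\mathcal P_{K'}$, with class boundary $s$ and unchanged $a_\pm$. The amount of contamination is at most $C(s-r)$.

Fix a small $\lambda$. By (17), $m$ varies only by $O(1)$ along the path. By (24), $J$ decreases by at least $2$ between $s=r$ and $s=r+C_1\sqrt{(\log m)/m}$, if $C_1$ is large enough. By (∗∗), this part of the path contains points with $F(T)=a_+$ for two consecutive values of $J$. Lemmas 15 and 16 show that they provide $Q_+$ and $Q_-$.

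By (24), $\sqrt{(\log m)/m}$ has the order of $\log\log(1/\lambda)/\sqrt{\log(1/\lambda)}$, so both lie in $N_\varepsilon(\mathbb P)$ if $A$ is large. The lower bound on the maxbias follows from the triangle inequality. ■

PROOF OF THEOREM 9. Let $\lambda=\lambda_j$ be as in the proof of Theorem 4, and put $n=n_j=\lceil(c_0/\lambda)^{1/\alpha}\rceil$. Then $\lambda(n)/\lambda=1+O(1/n)$. Let $\mathcal R$ be the objective in (1) for $(\mathbb P,\lambda)$, and let $\hat{\mathcal R}$ be the empirical objective with parameter $\lambda(n)$. Put

$$\mathcal S=\{(f,b):\mathcal R(f,b)\le\min\mathcal R+n^{-1/3}\}.$$

For $(f,b)\in\mathcal S$ and $F=f+b$, we have $\lambda\|f\|_H^2\le2$ and $\int_{\mathbb B}(\ell(F)+\ell(-F))\,dx\le C$. By (8) with $M=\lceil\log n\rceil$, $F$ is within $1/n$ on $\mathbb B$ of a polynomial $\Pi$ of degree less than $M$.

By (2), $\int_{\mathbb B}|\Pi|\,dx\le C$. Markov's inequality, applied near a maximum of $|\Pi|$, then bounds $\Pi$ and $\nabla\Pi$ by $(\log n)^C$ on $\mathbb B$. Since $\log(4+\ell)$ is Lipschitz, $4+\ell(\pm F)$ changes by at most a constant factor over distances $(\log n)^{-C}$. The integral bound therefore shows that $\ell(\pm F)$ and $|\ell'(\pm F)|$ are also bounded by a power of $\log n$ on $\mathbb B$.

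The polynomials lie in a space of dimension at most $M^d$. So the functions $F$ have an $O(1/n)$-net on $\mathbb B$ with at most $\exp((\log n)^C)$ elements. Hoeffding's inequality and a union bound give

$$\sup_{\mathcal S}|\hat{\mathcal R}-\mathcal R|\le\tfrac14n^{-1/3} \tag{25}$$

with probability at least $1-n^{-2}$ for large $n$. By (5) and the Borel–Cantelli lemma, (25) holds almost surely for all large $j$. In that case $\hat{\mathcal R}$ is larger on the boundary of $\mathcal S$ than at the minimizer of $\mathcal R$. By convexity, $(\hat f_n,\hat b_n)\in\mathcal S$.

It follows that

$$\|\hat f_n-f_{\mathbb P,\lambda}\|_H\le\lambda^{-1/2}n^{-1/6}\le\lambda^{-1/2+\theta}$$

for some fixed $\theta\in(0,1/4)$. The difference $V=\hat f_n+\hat b_n-F_{\mathbb P,\lambda}$ is bounded by $(\log n)^C$ on $\mathbb B$. Hence both $|\hat b_n-b_{\mathbb P,\lambda}|$ and $\sup_{\mathbb R^d}|V|$ are at most $3\lambda^{-1/2+\theta}$. With (6), this proves the claim about the offset.

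Finally, apply (8) to $V$ with $M=\lceil2(1-\theta)m\rceil$. By (17), $\sqrt{M!}=\lambda^{-(1-\theta)/2+o(1)}$, so the remainder is at most $(\|x\|/R)^M$. The growth bound for polynomials, applied on the line through $0$ and $x$, gives

$$|V(x)|\le(\log n)^C\,G(\gamma\|x\|^2)^{(1-\theta)m+1},\qquad\|x\|>R.$$

Since $\log n=O(m\log m)$, the smaller of our two bounds on $|V|$ is negligible compared with (21), uniformly for $\|x\|\ge R'$. This proves the theorem.

For the SVM with $\alpha=1$, the functions $f+b$ with $(f,b)\in\mathcal S$ are $O(\sqrt n)$ on all of $\mathbb R^d$. One additional observation thus changes $\hat{\mathcal R}$ by $O(n^{-1/2})$ on $\mathcal S$. Then (25) holds with $1/3$ in place of $1/4$, which suffices and proves Remark 10. ■
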